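# Homomorphism Preservation under Dependencies and First-Order Rewritings for Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order (FO) rewritings for consistent query answering often have to be correct only on databases that satisfy the dependencies. The standard tool for understanding FO rewritings is Rossman's theorem: an FO sentence preserved by homomorphisms between finite structures is equivalent on them to a union of conjunctive queries. This theorem does not apply when the sentence is only known to be preserved between consistent databases.

We prove that it holds relative to every class of finite relational structures closed under direct products and induced substructures. This covers all sets of full tuple-generating dependencies (TGDs), equality-generating dependencies (EGDs) and negative constraints. We extend the result to finite sets of weakly acyclic TGDs with EGDs and negative constraints, and to finite sets of guarded TGDs with negative constraints. It can fail with inequalities, with disjunction, or when one inclusion dependency is added to full TGDs.

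We then turn to tuple-deletion repairs. For full dependencies without inequalities, recoverability of a consistent database after one insertion is FO-rewritable exactly when the dependencies are *insertion-bounded*. For all insertion-bounded full dependencies, even with inequalities, repair checking and IAR-entailment are FO-rewritable. These include transitivity and inheritance rules, for which classical query answering is not FO-rewritable.

## 1. Introduction

Consistent query answering (Arenas, Bertossi, & Chomicki, 1999) gives meaning to queries over a database that violates its dependencies. When the predicates are *closed*, violations can only be removed by deleting tuples, and a *repair* is a maximal consistent subset of the database.

Marconi and Rosati (2024) determined the data complexity of repair checking and query entailment in this setting, for all combinations of acyclic, full, guarded, linear and sticky dependencies. They single out the FO-rewritable cases as their most important findings. For full dependencies, their general method assumes that classical query answering is FO-rewritable. It then decides whether an arbitrary set of facts is *recoverable*, that is, contained in a repair.

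This is more than one needs. To check or build a repair, it suffices to add one fact to a set that is *already consistent*.

**Example 1.** A catalogue records subcategories, the categories of each item, and disjoint categories:

$$\begin{aligned}
&\mathit{Sub}(c,d)\wedge \mathit{Sub}(d,e)\to \mathit{Sub}(c,e),\\
&\mathit{In}(x,c)\wedge \mathit{Sub}(c,d)\to \mathit{In}(x,d),\\
&\mathit{In}(x,c)\wedge \mathit{In}(x,d)\wedge \mathit{Disj}(c,d)\to\bot .
\end{aligned}$$

These dependencies are full, but not acyclic, guarded or sticky. Recoverability encodes graph reachability. The results of Marconi and Rosati give PTIME for repair checking and coNP for IAR-entailment. Yet if $\mathit{Sub}(a,b)$ is added to a consistent database, each fact derived by the first two rules follows from it and at most two old facts. We will see that both problems are FO-rewritable. ▽

So consistency of the input can turn a recursive query into an FO query. In the example the rewriting is a union of conjunctive queries (UCQ). Can FO logic exploit consistency in other ways, using negation and universal quantifiers?

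Without dependencies, Rossman's (2008) theorem says that negation and universal quantifiers never help to express a homomorphism-preserved query. It does not pass automatically to subclasses of finite structures. Moreover, dependencies such as transitivity connect distant elements and destroy free amalgamation, which obstructs the usual proofs.

Our main result, Theorem 2, is that **homomorphism preservation holds on every class of finite relational structures closed under products and induced substructures**. The class need not be sparse, finitely axiomatizable or decidable. Examples are partial orders with arbitrary additional relations, and the databases satisfying given functional, multivalued and join dependencies. The proof is self-contained and includes Rossman's theorem as a special case.

We also obtain the following results.

- Homomorphism preservation holds under finite weakly acyclic sets of TGDs and under finite sets of guarded TGDs (Theorems 3 and 4). For TGDs, this settles four of the five classes above: acyclic, full, guarded and linear.
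- It can fail with inequalities, with disjunction, and for a union of full and linear TGDs (Theorem 1).
- For full dependencies without inequalities, recoverability after one insertion is FO-rewritable if and only if the behaviour seen in Example 1 occurs (Theorem 5).
- That behaviour suffices for FO-rewritability of repair checking and IAR-entailment under full dependencies, also with inequalities (Theorem 6). We do not claim that it is necessary for these two problems.

The last two results also cover full dependencies in which some predicates are open.

Section 2 reviews related work. Sections 3 and 4 give the definitions. Section 5 proves the preservation theorems, and Sections 6 and 7 apply them to repairs. Section 8 concludes.

## 2. Related work

The complexity of tuple-deletion repairs was studied by Chomicki and Marcinkowski (2005) and Afrati and Kolaitis (2009). The IAR semantics is due to Lembo et al. (2010). Existential rules were treated under the open-world assumption by Lukasiewicz et al. (2022), and with closed or partly closed predicates by Marconi and Rosati (2024, 2025).

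That a recursive relation can sometimes be updated without recursion is the basis of incremental Datalog evaluation (Dong, Su, & Topor, 1995). Insertion-boundedness adapts this idea, and the update rule for transitivity in Example 1 is well known from that literature.

Ajtai and Gurevich (1994) proved that FO-definable Datalog queries are bounded, and that this fails with inequalities. Rossman (2008) proved homomorphism preservation for all finite structures, and relative to classes closed under inverse homomorphisms. Such classes are closed under products and substructures, so they fall under Theorem 2. Partial orders do not form such a class. Rossman (2025) gave another proof based on the construction of Cai, Fürer, and Immerman (1992).

Relativizations to sparse classes were obtained by Atserias, Dawar, and Kolaitis (2006). Dawar and Eleftheriadis (2024) corrected their hypotheses and showed that preservation fails on planar graphs. The closest work on axiomatized classes is by Ham (2017). She shows that preservation fails for finite lattices as algebras. For relational structures, she proves relativized results for classes defined by homomorphisms into finitely many fixed templates. Theorem 2 applies to arbitrary homomorphism-preserved sentences.

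Our proof uses the classical fact that games can be played coordinatewise in a product (Feferman & Vaught, 1959). Its outline, placing a pair of FO-equivalent structures between a large model and a small one, is Rossman's. Its even/odd construction is in the spirit of Cai et al. Two of our counterexamples use the order-and-successor idea of Tait (1959).

## 3. Preliminaries

### 3.1 Databases, dependencies and queries

A *signature* $\sigma$ is a finite set of predicates and constant symbols. We let $r\ge2$ bound the arities. All structures are finite and nonempty, and substructures contain the constants.

A *database* is a finite set of facts, none of which is $\bot$. We view it as a structure over any finite domain containing its values and the constants of $\sigma$. Rewritings must be correct for every such domain. This can be ensured by relativizing quantifiers to the active domain.

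Let $\gamma$ and $\delta$ be nonempty conjunctions of predicate atoms. Omitting universal quantifiers:

- a *TGD* has the form $\gamma\to\exists\mathbf y\,\delta$;
- an *EGD* has the form $\gamma\to x=y$;
- a *negative constraint* has the form $\gamma\to\bot$.

In every dependency, each universally quantified variable occurs in a predicate atom of the body. We write $\mathrm{Mod}(\Sigma)$ for the class of finite models of $\Sigma$ in which distinct constant symbols denote distinct elements.

A *CQ* is an existentially closed conjunction of atoms, possibly including equalities. A *UCQ* is a finite, possibly empty, disjunction of CQs. A $\mathrm{UCQ}^{\ne}$ may also contain inequalities. It is *safe* if every variable of each disjunct occurs in a predicate atom of that disjunct.

### 3.2 Subclasses of dependencies

A TGD is *full* if it has no existential variable. It is *guarded* if one body atom contains all the body variables, and *linear* if its body is a single atom.

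Following Marconi and Rosati, a *full dependency* is more general than a full TGD. Its body may also contain inequalities, and its head is one atom or $\bot$. Thus the full dependencies *without inequalities* amount to full TGDs and negative constraints, and do not include EGDs.

A *frontier variable* of a TGD occurs in both its body and its head. A finite set of TGDs is *weakly acyclic* (Fagin et al., 2005) if the argument positions of the predicates can be given positive integer ranks with the following property. Whenever a frontier variable $x$ of a TGD occurs in the body at a position of rank $j$:

- every head position of $x$ has rank at least $j$;
- every head position of an existential variable has rank greater than $j$.

Acyclic sets and full sets of TGDs are weakly acyclic.

### 3.3 Homomorphisms and games

A *homomorphism* preserves facts and the constants of $\sigma$. We write $M\to M'$ if one exists. The *canonical CQ* of $M$ is true in exactly those $M'$ with $M\to M'$.

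An FO sentence $\varphi$ is *preserved on* a class $\mathcal C$ if, for $M,M'\in\mathcal C$, the conditions $M\models\varphi$ and $M\to M'$ imply $M'\models\varphi$. *Homomorphism preservation holds on* $\mathcal C$ if every such sentence is equivalent on $\mathcal C$ to a UCQ.

**Definition 1 (Horn class).** A *Horn class* is a class of finite $\sigma$-structures closed under isomorphisms, induced substructures and binary direct products.

If $\Sigma$ is a finite or infinite set of full TGDs, EGDs and negative constraints, then $\mathrm{Mod}(\Sigma)$ is a Horn class.

We write $(M,\mathbf a)\equiv_n(M',\mathbf a')$ if the two satisfy the same FO formulas of quantifier rank at most $n$. We use the following standard facts (Libkin, 2004). This relation holds iff Duplicator wins the $n$-round Ehrenfeucht–Fraïssé game. For a fixed signature and tuple length it has finitely many classes, and each is definable with quantifier rank $n$.

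## 4. Repairs and decision problems

Let $\Sigma$ be a set of full dependencies over $\sigma$. A database is *consistent* if it satisfies $\Sigma$. We write $\mathit{Chase}(D)$ for the least superset of $D$ closed under $\Sigma$, treating $\bot$ as an ordinary derived fact.

**Definition 2 (Repairs and entailment).** A *repair* of $D$ is a maximal consistent subset of $D$. *Repair checking* asks whether $D'$ is a repair of $D$. A safe $\mathrm{UCQ}^{\ne}$ is *IAR-entailed* by $D$ if it is true in the intersection of the repairs of $D$.

**Definition 3 (Recoverability).** A set $D'$ is *recoverable from* $D$ if it is contained in a consistent subset of $D$. Equivalently, $\mathit{Chase}(D')\subseteq D$. The *insertion problem* takes a database $D$, a consistent $D'\subseteq D$ and a fact $\alpha\in D$, and asks whether $D'\cup\{\alpha\}$ is recoverable from $D$.

The dependencies and the query are fixed. A problem is *FO-rewritable* if it is decided by an FO formula evaluated over $D$, together with a copy of $D'$ in auxiliary predicates when $D'$ is part of the input. This places it in $\mathrm{AC}^0$. For the insertion problem there is one formula per predicate of $\alpha$, with the arguments of $\alpha$ as free variables. Nothing is required when $D'$ is inconsistent.

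We allow $\Sigma$ to be infinite in order to cover open predicates. Suppose that a finite set of full dependencies uses both closed and open predicates. Call a database over the closed predicates consistent if adding facts over the open ones can turn it into a model. This means exactly that it satisfies all the full dependencies over the closed predicates obtained by unfolding the open ones. The unfolded dependencies contain no inequalities if the original ones contain none. Data for an open predicate can be supplied through a closed copy of it.

## 5. Homomorphism preservation under dependencies

### Negative results

We first show that restrictions on the dependencies are needed.

**Theorem 1.** *Homomorphism preservation fails on $\mathrm{Mod}(\Sigma)$ for some finite $\Sigma$ of each of the following kinds:*

1. *full TGDs and one inclusion dependency;*
2. *dependencies with disjunctive heads, but without existential variables or inequalities;*
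3. *full dependencies with inequalities.*

*Proof.* (1) Take a constant $t$, the inclusion dependency $\mathit{Pair}(x,y)\to\exists z\,J(x,y,z)$, and the full TGDs

$$\begin{gathered}
\mathit{Red}(x)\to U(x),\qquad U(x)\wedge U(y)\to \mathit{Pair}(x,y),\qquad x\le y\wedge y\le z\to x\le z,\\
J(x,y,z)\to U(z)\wedge x\le z\wedge y\le z,\qquad J(x,y,z)\wedge x\le u\wedge y\le u\to z\le u .
\end{gathered}$$

Let $G$ be the least set that contains the red elements and contains $z$ whenever $x,y\in G$ and $J(x,y,z)$. The query "$t\le z$ for some $z\in G$" is preserved by homomorphisms.

In a finite model, every upper bound of the red elements is an upper bound of $G$. If there is a red element, joining the red elements one at a time shows that $G$ contains such an upper bound. The query is therefore equivalent to the FO sentence "there is a red element, and $t\le u$ for every upper bound $u$ of the red elements".

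Consider the subsets of $\{1,\dots,m\}$, with inclusion as $\le$, union as $J$, and $U$ and $\mathit{Pair}$ total. Let the singletons be red and let $t$ be the whole set. This model satisfies the query. Deleting any one of its $m$ facts for $\mathit{Red}$ gives a model that does not. A CQ with fewer than $m$ atoms that is true in the first model remains true after one such deletion. Hence no UCQ defines the query.

(2) Take constants $s,t$, rules making $<$ transitive and irreflexive, and

$$\begin{gathered}
S(x,y)\to x<y,\qquad S(x,y)\wedge x<z\to y<z\vee E(y,z),\\
E(y,z)\wedge S(x,y)\to S(x,z),\qquad E(y,z)\wedge S(y,u)\to S(z,u),\qquad E(y,z)\wedge z<y\to\bot .
\end{gathered}$$

In a finite model there is a nonempty $S$-path from $s$ to $t$ iff

$$s<t\;\wedge\;\forall x\,\big((x=s\vee s<x)\wedge x<t\to\exists y\,S(x,y)\big).$$

Suppose that the sentence holds, and follow successors from $s$. A successor $y$ of $x<t$ satisfies either $y<t$ or $E(y,t)$, and the latter gives $S(x,t)$. By finiteness we reach $t$.

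Conversely, let $s=x_0,\dots,x_m=t$ be a path. Then $s<t$ and $s$ has a successor. Let $s<z<t$, and take the largest $i$ with $x_i<z$. Then $i<m$ and $E(x_{i+1},z)$. The last rule gives $i+1<m$, and hence $S(z,x_{i+2})$.

Now consider the chain $s=0<\dots<m=t$, with $S$ the successor relation and $E$ the identity. Deleting any $S$-fact leaves a model without a path. We conclude as in (1).

(3) Read $E$ as equality in (2). The last three rules become redundant, and the disjunctive rule becomes $S(x,y)\wedge x<z\wedge y\ne z\to y<z$. ∎

### Positive results: Horn classes

**Theorem 2.** *Let $\mathcal C$ be a Horn class and let $n\ge1$. There is an integer $s$ with the following property. If an FO sentence $\varphi$ of quantifier rank at most $n$ is preserved on $\mathcal C$, then every model of $\varphi$ in $\mathcal C$ has an induced substructure with at most $s$ elements that satisfies $\varphi$. Consequently, homomorphism preservation holds on $\mathcal C$.*

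The proof has two stages. We first replace a model of $\varphi$ by one that embeds in a product of structures from a fixed finite set. We then treat that embedding as a table. Tables can be glued together without leaving $\mathcal C$, and the finite set of factors keeps the number of their types bounded.

**Lemma 1.** *There is a finite set $\mathcal K\subseteq\mathcal C$, depending only on $\mathcal C$ and $n$, such that for every $M\in\mathcal C$ there are $M_1,M_2\in\mathcal C$ with*

$$M\to M_1\equiv_n M_2\to M,$$

*where $M_2$ is isomorphic to an induced substructure of a product of members of $\mathcal K$.*

*Proof.* Choose a representative of each $\equiv_n$-class of pairs $(N,\mathbf b)$ with $N\in\mathcal C$ and $\mathbf b\in N^r$. Let $\mathcal K$ consist of the structures of these representatives.

Given $M$, let $(K_t,u_t)$ be the representative of $(M,t)$, for each tuple $t\in M^r$. Define the induced substructures

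$$\begin{aligned}
M_1&=\Big\{(a,(x_t)_t)\in M\times\prod_t M \;:\; x_t=t_i \text{ whenever } t_i=a\Big\},\\
M_2&=\Big\{(a,(y_t)_t)\in M\times\prod_t K_t \;:\; y_t=u_{t,i} \text{ whenever } t_i=a\Big\}.
\end{aligned}$$

The tuples $t$ and $u_t$ satisfy the same atomic formulas. So both sets are nonempty and contain the constants, and $M_1,M_2\in\mathcal C$. The diagonal map gives $M\to M_1$, and the first projection gives $M_2\to M$.

In the game between $M_1$ and $M_2$, Duplicator copies the first coordinate. In coordinate $t$ she follows a winning strategy for $(M,t)$ and $(K_t,u_t)$. This ensures that $x_t=t_i$ iff $y_t=u_{t,i}$, so her answers belong to the required substructures. An atomic formula holds in a product iff it holds in every coordinate. Thus $M_1\equiv_n M_2$.

It remains to show that dropping the first coordinate embeds $M_2$ in $\prod_tK_t$. Suppose that an equality or a predicate atom fails on the first coordinates of elements $e_1,\dots,e_j\in M_2$, where $j\le r$. Choose $t$ to begin with these first coordinates. The $t$-coordinates of $e_1,\dots,e_j$ are then $u_{t,1},\dots,u_{t,j}$, so the atom also fails in coordinate $t$. ∎

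Fix $\mathcal K$ from now on.

**Definition 4 (Tables).** A *table* $T$ has a finite set $\mathit{col}(T)$ of *columns* and a set of *rows*. A row is a pair $(K,h)$ with $K\in\mathcal K$ and $h:\mathit{col}(T)\to K$.

- The *trace* of a tuple $\mathbf x$ of columns is $\mathit{tr}_T(\mathbf x)=\{(K,h(\mathbf x)):(K,h)\text{ is a row of }T\}$.
- The *restriction* $T|X$ is obtained by restricting every row to the set $X$ of columns.
- A *morphism* $f:T\to T'$ is a map on columns such that $(K,h\circ f)$ is a row of $T$ whenever $(K,h)$ is a row of $T'$.

Suppose that $T$ has at least one row and one column. Each column $x$ defines an element $\hat x=(h(x))_{(K,h)}$ of the product that has one factor $K$ for each row $(K,h)$. Let $[T]\in\mathcal C$ be the substructure induced by these elements and the constants. For every atomic formula $\theta$, including equalities and atoms with constants,

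$$[T]\models\theta(\hat{\mathbf x})\quad\text{iff}\quad K\models\theta(\mathbf u)\text{ for all }(K,\mathbf u)\in\mathit{tr}_T(\mathbf x).\tag{1}$$

A morphism $f$ satisfies $\mathit{tr}_{T'}(f(\mathbf x))\subseteq\mathit{tr}_T(\mathbf x)$. By (1), it induces a well-defined homomorphism $[T]\to[T']$.

Now fix a table $A$ with at least one row and one column.

**Definition 5 (Lifts).** Let $P\subseteq\mathit{col}(A)$. A *$P$-lift* is a table $T$ with a morphism $\pi:T\to A$ under which every $p\in P$ has exactly one preimage. We identify that preimage with $p$.

Every lift has a row, because the rows of $A$ pull back along $\pi$. Every $(P\cup\{u\})$-lift is a $P$-lift. We use two operations on a finite nonempty family of $P$-lifts $T_i$.

- The *product* $\bigotimes_iT_i$ has as columns the families $(x_i)_i$, with $x_i\in\mathit{col}(T_i)$, whose members have the same image in $A$. Its rows are the pairs $(K,h\circ\mathit{pr}_i)$, where $i$ is any index, $(K,h)$ is a row of $T_i$, and $\mathit{pr}_i$ is the $i$-th projection.
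- The *sum* $\bigoplus_iT_i$ has as columns the disjoint union of the sets $\mathit{col}(T_i)$, with the copies of $P$ identified. Its rows are the pairs $(K,h)$ that restrict to a row of every $T_i$.

The following facts are immediate from the definitions. The projections of a product and the inclusions into a sum are morphisms. Morphisms into the factors that have the same composite with $\pi$ combine into a morphism into the product. Morphisms out of the summands that agree on $P$ combine into a morphism out of the sum. In particular, products and sums are $P$-lifts.

We next define a game on $P$-lifts. Let $\mathbf p$ list $P$. Put

$$(T,\mathbf x)\sim^P_0(T',\mathbf x')\quad\text{iff}\quad \pi(\mathbf x)=\pi(\mathbf x')\ \text{ and }\ \mathit{tr}_T(\mathbf p\mathbf x)=\mathit{tr}_{T'}(\mathbf p\mathbf x').$$

The relation $\sim^P_{k+1}$ holds if $\sim^P_0$ holds and every column on either side can be matched by a column on the other so that the extended tuples are related by $\sim^P_k$. These are equivalence relations. They are preserved when corresponding entries are permuted or deleted, and $\sim^P_{k+1}$ implies $\sim^P_k$.

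**Lemma 2.** *Let $(T_i)_i$ and $(T'_i)_i$ be families of $P$-lifts with the same finite nonempty index set.*

1. *If $\mathbf x,\mathbf x'$ are tuples in the two products and $(T_i,\mathit{pr}_i\mathbf x)\sim_k^P(T_i',\mathit{pr}_i\mathbf x')$ for all $i$, then $(\bigotimes_i T_i,\mathbf x)\sim^P_k(\bigotimes_i T'_i,\mathbf x')$.*
2. *If $(T_i,\mathbf x_i)\sim^P_k(T'_i,\mathbf x'_i)$ for all $i$, then $(\bigoplus_i T_i,\mathbf x)\sim^P_k(\bigoplus_i T'_i,\mathbf x')$, where $\mathbf x$ and $\mathbf x'$ are the concatenated tuples.*

*Proof.* We use induction on $k$.

In a product, the trace of a tuple is the union of the traces of its projections. In a sum, the summands share only $P$. So a pair belongs to the trace of $\mathbf p\mathbf x$ iff, for every $i$, its restriction to $\mathbf p\mathbf x_i$ belongs to the trace in $T_i$. This proves the case $k=0$.

For the inductive step in a product, match a new column in every factor separately. The answers all have the same image in $A$, so they form a column of the other product. In a sum, match the new column in a summand that contains it. ∎

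We now come to the main construction. It defines $P$-lifts $Y_k(P)$ and $Z_k(P)$ for all $P$ simultaneously. Start with

$$Y_0(P)=A,\qquad Z_0(P)=A|P,$$

where $\pi$ is the inclusion. For $I\subseteq\mathit{col}(A)$, let

$$W_k(P,I)=\bigotimes_{u\in\mathit{col}(A)}T_u,\qquad\text{where}\quad T_u=\begin{cases}Z_k(P\cup\{u\})&\text{if }u\in I,\\ Y_k(P\cup\{u\})&\text{if }u\notin I.\end{cases}$$

Then take the following sums of $P$-lifts:

$$Y_{k+1}(P)=\bigoplus_{|I|\text{ even}}W_k(P,I),\qquad Z_{k+1}(P)=\bigoplus_{|I|\text{ odd}}W_k(P,I).$$

The summand for $I=\emptyset$ keeps a copy of $A$ in the even sum. Every odd summand has a $Z$-factor, which will let us map it into a small part of $A$. A move above a column $u$ is answered by changing whether $u$ belongs to $I$.

**Lemma 3.** *For all $k$ and $P$, there is a morphism $A\to Y_k(P)$ whose composite with $\pi$ is the identity. Moreover, $Y_k(P)\sim_k^PZ_k(P)$.*

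*Proof.* Both claims are clear for $k=0$. Assume them for $k$ and all $P$. The morphisms $A\to Y_k(P\cup\{u\})$ combine into a morphism into $W_k(P,\emptyset)$, which is a summand of $Y_{k+1}(P)$. This proves the first claim.

For the second, fix a column $u$ of $A$ and write $I'=I\mathbin{\triangle}\{u\}$. The map $I\mapsto I'$ exchanges the even and the odd subsets. The products $W_k(P,I)$ and $W_k(P,I')$ differ only in the factor with index $u$. For that factor, the induction hypothesis for $P\cup\{u\}$ gives

$$(Y_k(P\cup\{u\}),u)\sim_k^P(Z_k(P\cup\{u\}),u).$$

By Lemma 2(1), we have $W_k(P,I)\sim_k^PW_k(P,I')$ for every $I$. In particular, Lemma 2(2) shows that the two sums are related by $\sim_0^P$.

Let $x$ be a column of some $W_k(P,I)$ with $\pi(x)=u$. Its coordinate with index $u$ must be the unique preimage of $u$, and this column is present in both versions of that factor. The same family of coordinates is therefore a column $x'$ of $W_k(P,I')$. By Lemma 2(1),

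$$(W_k(P,I),x)\sim_k^P(W_k(P,I'),x').$$

Pair all the summands by $I\mapsto I'$. By Lemma 2(2), the two sums, with $x$ and $x'$ distinguished, are related by $\sim_k^P$. Every column $x$ of either sum is matched in this way by taking $u=\pi(x)$. Hence $Y_{k+1}(P)\sim^P_{k+1}Z_{k+1}(P)$. ∎

**Lemma 4.** *There is a morphism $Z_n(\emptyset)\to A|X$ for some set $X$ whose size is bounded in terms of $n$ and $\mathcal K$ only.*

*Proof.* For a tuple $\mathbf a$ of columns of $A$, let $\mathit{tp}_0(\mathbf a)$ consist of its trace and the equalities among its entries. Put

$$\mathit{tp}_{k+1}(\mathbf a)=\big(\mathit{tp}_0(\mathbf a),\ \{\mathit{tp}_k(\mathbf au):u\in\mathit{col}(A)\}\big).$$

The number of possible values of $\mathit{tp}_k$ is bounded in terms of $k$, the tuple length and $\mathcal K$.

Build a tree of tuples with the empty tuple as root. A tuple $\mathbf b$ of length $j<n$ gets one child $\mathbf bv$ for each value taken by $\mathit{tp}_{n-j-1}(\mathbf bv)$. Let $X$ be the set of columns that occur in the tree. Its size is bounded as required.

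We prove the following by induction on $k\le n$. Let $\mathbf a$ have length $n-k$ and set of entries $P$. Let $\mathbf b$ be a tuple of the same length in the tree, with $\mathit{tp}_k(\mathbf a)=\mathit{tp}_k(\mathbf b)$. Then some morphism $Z_k(P)\to A|X$ sends $\mathbf a$ to $\mathbf b$. It is not required to commute with $\pi$.

For $k=0$, the map $\mathbf a\mapsto\mathbf b$ is well defined because the equalities agree. It is a morphism because the traces agree.

For $k+1$, choose for each column $u$ a child $\mathbf bv$ with $\mathit{tp}_k(\mathbf bv)=\mathit{tp}_k(\mathbf au)$. By induction, there is a morphism $f_u:Z_k(P\cup\{u\})\to A|X$ that sends $\mathbf a$ to $\mathbf b$. Every odd set $I$ contains some $u$, and $f_u\circ\mathit{pr}_u$ is then a morphism $W_k(P,I)\to A|X$. These morphisms agree on $P$, so they combine into a morphism from $Z_{k+1}(P)$.

The case $k=n$ is the lemma. ∎

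*Proof of Theorem 2.* Let $M\in\mathcal C$ satisfy $\varphi$, and take $M_1,M_2$ from Lemma 1. Let $A$ be the table whose columns are the elements of $M_2$ and whose rows are its projections to the factors $K_t$. Then $[A]\cong M_2$.

Put $Y=Y_n(\emptyset)$ and $Z=Z_n(\emptyset)$. Lemma 3 and (1) give $[Y]\equiv_n[Z]$: Duplicator answers a constant with the same constant, and any other element by matching a column that represents it. With Lemma 4, we obtain

$$M\to M_1\equiv_n [A]\to[Y]\equiv_n[Z]\to[A|X]\to[A]\to M .$$

All these structures belong to $\mathcal C$, so all of them satisfy $\varphi$. The structure $[A|X]$ has at most $|X|$ elements besides the constants. The substructure of $M$ induced by its image is no larger, belongs to $\mathcal C$, and satisfies $\varphi$. This gives $s$.

Finally, $\varphi$ is equivalent on $\mathcal C$ to the disjunction of the canonical CQs of its models in $\mathcal C$ with at most $s$ elements. There are finitely many of them up to isomorphism. ∎

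### Positive results: existential rules

Models of existential rules are closed under products, but not under substructures. We reduce two important cases to Theorem 2.

**Theorem 3.** *Let $\Sigma$ be a finite set of TGDs, EGDs and negative constraints whose TGDs form a weakly acyclic set. Then homomorphism preservation holds on $\mathrm{Mod}(\Sigma)$.*

*Proof.* Let $d$ be the largest rank of a position. Introduce a Skolem function for each existential variable, with the frontier variables of its TGD as arguments. Every $M\in\mathrm{Mod}(\Sigma)$ has an expansion $\tilde M$ that satisfies the Skolemized dependencies. The class of such expansions is closed under products. Variables and constants of $\sigma$ have depth $0$, and applying a Skolem function, even a nullary one, adds $1$ to the depth.

Let $\sigma^+$ contain the constants of $\sigma$ and one predicate for each atomic formula, including equalities, over terms of depth at most $d$. We take these formulas up to renaming of variables, so $\sigma^+$ is finite. For a nonempty set $X\subseteq M$ containing the constants, let $(\tilde M,X)^+$ be the $\sigma^+$-structure on $X$ that records the truth of these formulas in $\tilde M$. These structures and their isomorphic copies form a Horn class $\mathcal C^+$.

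Define a $\sigma$-structure $H(\tilde M,X)$ as follows. Its elements are the values of terms of depth at most $d$ over $X$. The *depth* of an element is the least depth of such a term. Its facts are those facts of $M$ in which each argument has depth at most the rank of its position.

This structure satisfies $\Sigma$. The EGDs and negative constraints hold because its facts are facts of $M$. For a matched TGD, take the Skolem values in $\tilde M$ as witnesses. The first rank condition bounds the depths of the frontier values at their head positions. The second bounds the depths of the witnesses. Thus the head facts belong to $H(\tilde M,X)$.

A homomorphism $h$ between members of $\mathcal C^+$ induces a homomorphism between their $H$-structures, by sending the value of $t(\mathbf x)$ to the value of $t(h(\mathbf x))$. This map is well defined because equalities between terms are preserved. It preserves facts because atoms over terms are preserved and depth does not increase.

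Every FO sentence $\varphi$ about $H(\tilde M,X)$ translates into an FO sentence $\varphi^+$ about $(\tilde M,X)^+$. An existential quantifier becomes a finite disjunction over term shapes, with quantifiers for their variables. The condition that $t(\mathbf x)$ has depth at most $j$ is the disjunction of the formulas $\exists\mathbf y\,(t(\mathbf x)=t'(\mathbf y))$ over shapes $t'$ of depth at most $j$.

If $\varphi$ is preserved on $\mathrm{Mod}(\Sigma)$, then $\varphi^+$ is therefore preserved on $\mathcal C^+$. Let $M\in\mathrm{Mod}(\Sigma)$ satisfy $\varphi$. Since $H(\tilde M,M)=M$, Theorem 2 gives a set $X$ of bounded size with $H(\tilde M,X)\models\varphi$. This is a model of $\Sigma$ of bounded size that maps to $M$. The canonical CQs of these models give the required UCQ. ∎

For guarded TGDs, a model need not receive a homomorphism from any small model, as long directed cycles under $E(x,y)\to\exists z\,E(y,z)$ show. We use instead the fact that the bound in Theorem 2 does not depend on the sentence beyond its quantifier rank.

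**Theorem 4.** *Let $\Sigma$ be a finite set of guarded TGDs and arbitrary negative constraints. Then homomorphism preservation holds on $\mathrm{Mod}(\Sigma)$.*

*Proof.* Let $\varphi$ be preserved on $\mathrm{Mod}(\Sigma)$, and let the UCQ $\gamma$ say that some negative constraint is violated. Then $\varphi\vee\gamma$ is preserved on the models of the TGDs alone, and it agrees with $\varphi$ on $\mathrm{Mod}(\Sigma)$. We may therefore assume that $\Sigma$ contains only guarded TGDs.

Let $n\ge1$ bound the quantifier rank of $\varphi$. The induced substructures of members of $\mathrm{Mod}(\Sigma)$ form a Horn class $\mathcal C$. Take $s$ from Theorem 2 for $\mathcal C$ and rank $rn$.

For a model $M\in\mathrm{Mod}(\Sigma)$ of $\varphi$, let $q_M$ be the conjunction of the canonical CQs of its induced substructures with at most $s$ elements. Then $M\models q_M$, and there are finitely many such CQs up to equivalence. It suffices to show that every $M'\in\mathrm{Mod}(\Sigma)$ satisfying $q_M$ also satisfies $\varphi$. Fix such $M$ and $M'$.

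Call a nonempty set of elements *small* if it consists of the constants and at most $r$ other elements. Choose a finite set $\mathcal N\subseteq\mathrm{Mod}(\Sigma)$ that contains $M'$ and such that every $G\in\mathcal C$ with a small domain embeds in a member of $\mathcal N$. For such $G$, define

$$Q(G)=\prod_{N\in\mathcal N,\ e:G\to N}N ,$$

with one factor for each homomorphism $e$. This is a model of $\Sigma$, and $x\mapsto(e(x))_{N,e}$ embeds $G$ in it as an induced substructure. A homomorphism $h:G\to G'$ extends to a homomorphism $Q(h):Q(G)\to Q(G')$, whose coordinate $(N,e')$ reads coordinate $(N,e'\circ h)$. If $h$ is an isomorphism, so is $Q(h)$.

For $B\in\mathcal C$, form $F(B)$ by attaching a fresh copy of $Q(B|g)$ along each small set $g\subseteq B$, where $B|g$ is the induced substructure. Call these copies *pieces*. Each piece is an induced substructure of $F(B)$. Indeed, a fact of another piece whose arguments lie in this one has all its arguments in $B$, and is then a fact of $B$. The construction has four properties.

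(a) *$F(B)$ satisfies $\Sigma$.* The guard of a body match lies in some piece. The whole match then lies in that piece, which is a model.

(b) *If $B\to B'$, then $F(B)\to F(B')$.* Extend a homomorphism $h$ by $Q(h|g)$ on the piece over $g$.

(c) *$F(M')\to M'$.* On the piece over $g$, project to the coordinate given by the inclusion of $M'|g$ in $M'$.

(d) *If $B\equiv_{rn}B'$, then $F(B)\equiv_nF(B')$.* When Spoiler chooses an element of a piece, Duplicator plays the non-constant elements of its small set in the game between $B$ and $B'$. This takes at most $r$ rounds. The resulting partial isomorphism matches two small sets, and she answers through the induced isomorphism of their pieces. Every fact among the chosen elements is a fact of the base structure or of a chosen piece, so she wins.

By (d), the property $F(B)\models\varphi$ is defined on $\mathcal C$ by a sentence $\psi$ of quantifier rank at most $rn$. By (a) and (b), $\psi$ is preserved on $\mathcal C$. Since $M\to F(M)$, we have $M\models\psi$.

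By Theorem 2, some induced substructure of $M$ with at most $s$ elements satisfies $\psi$. It maps to $M'$, because $M'\models q_M$. Hence $M'\models\psi$, that is, $F(M')\models\varphi$. By (c), $M'\models\varphi$. ∎

Certain answers to a UCQ under TGDs are preserved by homomorphisms. This gives a consequence for open-world rules applied to data that satisfy integrity constraints.

**Corollary 1.** *Let $\Sigma$ be any set of full TGDs, EGDs and negative constraints, or a set as in Theorem 3 or 4. Let $\Pi$ be any finite set of TGDs and $q$ a UCQ, possibly with additional predicates and with their constants in $\sigma$. If the problem $\Pi\cup D\models q$ is FO-rewritable over the databases $D$ satisfying $\Sigma$, then it is rewritable into a UCQ over those databases.*

## 6. Recoverability

We return to a finite or infinite set $\Sigma$ of full dependencies over $\sigma$.

**Definition 6 (Insertion-boundedness).** The set $\Sigma$ is *$k$-insertion-bounded* if the following holds for every consistent database $D'$, every fact $\alpha$ and every $\beta\in\mathit{Chase}(D'\cup\{\alpha\})$. There is a set $E\subseteq D'$ of at most $k$ facts such that $\mathit{Chase}(E\cup\{\alpha\})$ contains $\beta$ or $\bot$. It is *insertion-bounded* if this holds for some $k$.

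**Theorem 5.** *If a set of full dependencies is insertion-bounded, then its insertion problem is FO-rewritable. For sets of full dependencies without inequalities, the converse also holds.*

*Proof.* Suppose that $\Sigma$ is $k$-insertion-bounded. For a consistent $D'\subseteq D$ and $\alpha\in D$, the definition gives

$$\mathit{Chase}(D'\cup\{\alpha\})\subseteq D\quad\text{iff}\quad \mathit{Chase}(E\cup\{\alpha\})\subseteq D\ \text{ for all }E\subseteq D'\text{ with }|E|\le k.\tag{2}$$

For a fixed list of predicates, the condition $\mathit{Chase}(\{p_1(\mathbf x_1),\dots,p_j(\mathbf x_j)\})\subseteq D$ is quantifier-free. One distinguishes the finitely many equality patterns of the variables and constants, and lists the atoms of the chase in each case. Hence the right side of (2) is FO.

Conversely, suppose that $\Sigma$ has no inequalities and that its insertion problem is FO-rewritable. Fix predicates $p$ and $p'$, allowing $p'=\bot$. Add tuples of new constant symbols $\mathbf a,\mathbf b$, and put $\alpha=p(\mathbf a)$ and $\beta=p'(\mathbf b)$. Let $\mathcal C$ consist of all expansions of members of $\mathrm{Mod}(\Sigma)$, where the new constants may denote any elements. This is a Horn class. Consider the following property of $D'\in\mathcal C$:

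$$\mathit{Chase}(D'\cup\{\alpha\})\text{ contains }\beta\text{ or }\bot.\tag{3}$$

Since $\Sigma$ has no inequalities, homomorphisms map derivations to derivations. So (3) is preserved on $\mathcal C$.

It is also FO-definable on $\mathcal C$. It holds trivially if $\beta\in D'\cup\{\alpha\}$. Otherwise, let $D$ consist of all facts over the domain except $\beta$ and $\bot$. Then (3) holds iff $D'\cup\{\alpha\}$ is not recoverable from $D$. The relations of $D$ have quantifier-free definitions, which we substitute into the rewriting of the insertion problem.

By Theorem 2, whenever (3) holds in $D'$, it holds in an induced substructure of bounded size. The facts of that substructure form the required set $E$. Taking the largest bound over all $p$ and $p'$ gives $k$. ∎

## 7. Repair checking and entailment under IAR semantics

**Theorem 6.** *For every insertion-bounded set of full dependencies, repair checking and IAR-entailment of every safe $\mathrm{UCQ}^{\ne}$ are FO-rewritable. Both are therefore in $\mathrm{AC}^0$ with respect to data complexity.*

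*Proof.* Let $\Sigma$ be $k$-insertion-bounded.

We first show that consistency is FO-definable, even if $\Sigma$ is infinite. A database $D$ is consistent iff $\mathit{Chase}(E)\subseteq D$ for every $E\subseteq D$ with $|E|\le k+1$. One direction is clear. For the other, let $D$ be inconsistent. Take a repair $D'$ and a fact $\alpha\in D\setminus D'$. By maximality, $\mathit{Chase}(D'\cup\{\alpha\})\not\subseteq D$, and (2) gives a violating set of at most $k+1$ facts.

Now $D'$ is a repair of $D$ iff it is a consistent subset of $D$ and $D'\cup\{\alpha\}$ is not recoverable for any $\alpha\in D\setminus D'$. By Theorem 5, this is FO.

For IAR-entailment, we claim that $\alpha\in D$ is missing from some repair iff there is a set $E\subseteq D$ with

$$|E|\le k,\qquad \mathit{Chase}(E)\subseteq D,\qquad \mathit{Chase}(E\cup\{\alpha\})\not\subseteq D .$$

If a repair $D'$ omits $\alpha$, then (2) gives a set $E\subseteq D'$ satisfying the first and third conditions. The second holds because $\mathit{Chase}(E)\subseteq D'$. Conversely, given such an $E$, the consistent set $\mathit{Chase}(E)$ extends to a repair, and that repair cannot contain $\alpha$.

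Thus every relation of the intersection of the repairs is FO-definable in $D$. Substituting these definitions into the query gives its rewriting. ∎

For acyclic+full, full+linear and full+sticky dependencies, Marconi and Rosati (2024, proof of Proposition 5) rewrite atomic queries into UCQs with inequalities. Each derived fact then follows from boundedly many facts, so these sets are insertion-bounded. The next example shows that Theorem 6 applies to strictly more sets.

**Example 2.** Recall Example 1. Write $c\preceq d$ if $c=d$ or $\mathit{Sub}(c,d)$ belongs to the consistent database $D'$. Under the first two rules:

- inserting $\mathit{Sub}(a,b)$ adds only the facts $\mathit{Sub}(c,d)$ with $c\preceq a$ and $b\preceq d$, and the facts $\mathit{In}(x,d)$ with $\mathit{In}(x,a)\in D'$ and $b\preceq d$;
- inserting $\mathit{In}(x,a)$ adds only the facts $\mathit{In}(x,d)$ with $a\preceq d$;
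- inserting a fact for $\mathit{Disj}$ adds nothing else.

Each resulting fact needs at most two facts of $D'$. The negative constraint has three atoms, so the whole set is 6-insertion-bounded. By the same argument, it remains insertion-bounded when any finite set of denials is added, even with inequalities. ▽

## 8. Conclusions

We have studied which homomorphism-preserved queries are first-order on the finite databases that satisfy a set of dependencies. Table 1 summarizes the results.

| Dependencies | Homomorphism preservation | Reference |
|---|---|---|
| Full TGDs, EGDs, negative constraints (possibly infinitely many) | holds | Theorem 2 |
| Weakly acyclic TGDs, EGDs, negative constraints | holds | Theorem 3 |
| Guarded TGDs, negative constraints | holds | Theorem 4 |
| Full TGDs and one inclusion dependency | can fail | Theorem 1 |
| Disjunctive, without existential variables or inequalities | can fail | Theorem 1 |
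| Full dependencies with inequalities | can fail | Theorem 1 |

*Table 1: Homomorphism preservation on the finite models of a set of dependencies. Sets are finite unless stated otherwise.*

For full dependencies without inequalities, the first row determines exactly when recoverability after one insertion is FO-rewritable. The resulting condition gives FO rewritings for repair checking and IAR-entailment under recursive rules for which classical query answering has none.

Several questions are not settled here. One is whether homomorphism preservation holds under sticky TGDs. Another is to find necessary and sufficient conditions for FO-rewritability of repair checking and IAR-entailment themselves. Finally, our proof gives no practical bound on the size of the UCQ, and it concerns FO definability rather than arbitrary $\mathrm{AC}^0$ circuits.

## References

Afrati, F. N., & Kolaitis, P. G. (2009). Repair checking in inconsistent databases: Algorithms and complexity. In *Proc. ICDT*.

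Ajtai, M., & Gurevich, Y. (1994). Datalog vs first-order logic. *Journal of Computer and System Sciences*, 49(3).

Arenas, M., Bertossi, L., & Chomicki, J. (1999). Consistent query answers in inconsistent databases. In *Proc. PODS*.

Atserias, A., Dawar, A., & Kolaitis, P. G. (2006). On preservation under homomorphisms and unions of conjunctive queries. *Journal of the ACM*, 53(2).

Cai, J.-Y., Fürer, M., & Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4).

Chomicki, J., & Marcinkowski, J. (2005). Minimal-change integrity maintenance using tuple deletions. *Information and Computation*, 197.

Dawar, A., & Eleftheriadis, I. (2024). Preservation theorems on sparse classes revisited. arXiv:2405.10887.

Dong, G., Su, J., & Topor, R. (1995). Nonrecursive incremental evaluation of Datalog queries. *Annals of Mathematics and Artificial Intelligence*, 14.

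Fagin, R., Kolaitis, P. G., Miller, R. J., & Popa, L. (2005). Data exchange: Semantics and query answering. *Theoretical Computer Science*, 336(1).

Feferman, S., & Vaught, R. L. (1959). The first order properties of products of algebraic systems. *Fundamenta Mathematicae*, 47.

Ham, L. (2017). Relativised homomorphism preservation at the finite level. *Studia Logica*, 105. arXiv:1510.05354.

Lembo, D., Lenzerini, M., Rosati, R., Ruzzi, M., & Savo, D. F. (2010). Inconsistency-tolerant semantics for description logics. In *Proc. RR*.

Libkin, L. (2004). *Elements of Finite Model Theory*. Springer.

Lukasiewicz, T., Malizia, E., Martinez, M. V., Molinaro, C., Pieris, A., & Simari, G. I. (2022). Inconsistency-tolerant query answering for existential rules. *Artificial Intelligence*, 307.

Marconi, L., & Rosati, R. (2024). Consistent query answering for existential rules with closed predicates. arXiv:2401.05743.

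Marconi, L., & Rosati, R. (2025). Consistent query answering over existential rules with open and closed predicates. In *Proc. JELIA*.

Rossman, B. (2008). Homomorphism preservation theorems. *Journal of the ACM*, 55(3).

Rossman, B. (2025). Equi-rank homomorphism preservation theorem on finite structures. In *Proc. CSL*.

Tait, W. W. (1959). A counterexample to a conjecture of Scott and Suppes. *Journal of Symbolic Logic*, 24(1).
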